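# Positive definite weights and the distribution-free coverage of local prediction intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prediction interval of nominal level $1-\alpha$ can be read off from a nearest neighbor or kernel estimate of the conditional distribution function. We ask what coverage it guarantees if it is not calibrated and nothing is assumed on the conditional distribution. The answer depends on the Fourier transform of the kernel $K$ that defines the weights. If the feature vector has a density in dimension $d\ge2$, then the worst-case asymptotic miscoverage is $2\alpha$ plus a term of exact order $-\inf\hat K$, with constants depending on $\alpha$ only. Thus no kernel guarantees more than $1-2\alpha$, and this value is attained if and only if $K$ is positive definite. For positive definite kernels, an explicit correction of the weights makes the guarantee valid for every sample size and every distribution. For these kernels we also determine all limit distributions of the local rank of the test response, and we estimate the shortest interval with the same asymptotic guarantee.

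AMS Classification: 62G08, 62G15, 62G20.

Key words and phrases: prediction interval, distribution-free coverage, nearest neighbor estimate, kernel estimate, positive definite function, convex order

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, and let $\mathcal D_n=\{(X_i,Y_i):i\le n\}$. Write $\mu$ for the distribution of $X$ and $Q_x$ for the conditional distribution of $Y$ given $X=x$. Fix $0<\alpha<1/2$. The classical nonparametric prediction interval $C_n(x)$ weights the responses by the closeness of their features to $x$, and takes two quantiles whose orders differ by $1-\alpha$ (Stone [21]). We study its miscoverage probability

$$L_n:=\mathbb P\{Y_{n+1}\notin C_n(X_{n+1})\mid\mathcal D_n\}.$$

Györfi and Walk [9] give equal weights to the $k$ nearest neighbors. They take the shortest interval between quantiles of orders $p+t_n$ and $p+1-\alpha-t_n$, where $0<p<\alpha$ and $t_n\to0$. Their Theorem 2 asserts that, if $\mu$ has a density, the conditional coverage tends to $1-\alpha$ for every $Q$.

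This needs a continuity assumption, even as a lower bound. Let $X$ be uniform on $[1,2]$ and $Y=ZX$, where $Z$ is an independent Bernoulli variable with mean $b$, and $\alpha<b<\min\{2\alpha,1-\alpha\}$. Among the neighbors of $x\in(1,2)$, the fraction of zero responses tends to $1-b>\alpha$, and the fraction of responses below $x$ tends to $1-b/2>1-\alpha$. So the interval eventually starts at $0$ and ends before $x$, and its coverage is $1-b$. The proof in [9] uses uniform convergence of the estimated distribution function, which fails at an atom that moves with $x$. At a given sample size, the same loss occurs if a sufficiently small continuous noise is added.

This leaves the question of what a local quantile interval does guarantee with no condition on $Q$, and which weights guarantee the most. We consider four problems:

- the coverage for finite samples (Theorem 1),
- the worst-case asymptotic coverage and the weights that maximize it (Theorem 2, the main result),
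- the possible limit distributions of the rank of $Y_{n+1}$ among its neighbors (Theorem 3),
- the estimation of the shortest interval with the same guarantee (Theorem 4).

Distribution-free coverage given $X_{n+1}=x$ is impossible in finite samples, see Vovk [22] and Barber et al. [3]. Guan [8] showed that uncalibrated kernel weighted quantiles can have arbitrarily small unconditional coverage, and restored the level $1-\alpha$ by a global calibration. Hore and Barber [12] restored it by randomizing the center of the kernel. Conrad et al. [6] and Min, Peng and Zou [17] bound the conditional coverage error of such modified procedures under regularity conditions. Lugosi and Matabuena [15] study nearest neighbor prediction regions in metric spaces. Our main result concerns the unmodified estimates, and it is uniform in $Q$.

The level $1-2\alpha$ is known from two other sources. One is the jackknife+ of Barber et al. [4], whose proof uses Landau's inequality for tournaments [14]. Our upper bounds use a weighted form of that counting argument. The other is the averaging of p-values (Rüschendorf [19], Meng [16]), applied in [12] to derandomization. It covers weights that are averages of partitioning weights. Here no such representation is assumed. To our knowledge, neither the sufficiency nor the necessity of positive definiteness appears in the published literature.

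## 2 Coverage for finite samples

Let $W_{n,1}(x),\dots,W_{n,n}(x)$ be nonnegative weights with sum at most one, depending on $x$ and on the features only. The *local rank* of $y$ is

$$R_n(y\mid x):=\frac12+\frac12\sum_{i=1}^nW_{n,i}(x)\,\mathrm{sign}(y-Y_i).$$

If the weights sum to one, this is the weighted empirical distribution function, with ties counted by one half. Any missing weight is treated as a tie. For $0\le p\le\alpha$ put

$$C_{n,p}(x):=\{y:\ R_n(y+\mid x)\ge p,\ \ R_n(y-\mid x)\le p+1-\alpha\}.$$

This is the closed interval between the weighted quantiles of orders $p$ and $p+1-\alpha$. From now on, $C_n:=C_{n,\alpha/2}$. Notice that

$$y\notin C_{n,p}(x)\quad\Longrightarrow\quad R_n(y\mid x)\notin[p,\,p+1-\alpha],\tag{1}$$

with equivalence if $y$ differs from all $Y_i$.

In this section the features may lie in any measurable space. Let $H\ge0$ be a symmetric function of two features with $H(x,x)>0$. It is *positive definite* if all matrices $(H(x_i,x_j))$ are positive semidefinite. With $X_{n+1}=x$, put

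$$N_i:=\sum_{j=1}^{n+1}H(X_i,X_j),\qquad i=1,\dots,n+1.$$

The *kernel weights* and the *corrected kernel weights* are

$$W_{n,i}(x)=\frac{H(x,X_i)}{N_{n+1}}\tag{2}$$

and

$$W^*_{n,i}(x)=\frac{H(x,X_i)}{\max\{N_{n+1},N_i\}}.\tag{3}$$

The correction is that of the Metropolis–Hastings algorithm [11].

**Theorem 1.** *Assume that $H$ is positive definite and that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are exchangeable. Fix $0\le p\le\alpha$. For the weights (3),*

$$\mathbb P\{Y_{n+1}\notin C_{n,p}(X_{n+1})\}\le2\alpha.\tag{4}$$

*For the weights (2), this probability is at most $2\alpha+\delta_n$, where*

$$\delta_n:=2\,\mathbb E\sum_{i=1}^n\big(W_{n,i}(X_{n+1})-W^*_{n,i}(X_{n+1})\big).$$

All proofs are collected in Section 6. The term $\delta_n$ does not involve the responses, and it tends to zero in the setting of the next section.

The response may be replaced by any fixed real score. The uncalibrated localized conformal set of [8], called baseLCP in [12], contains $C_{n,0}$ with the weights (2). So, for a positive definite kernel, its coverage is at least $1-2\alpha-\delta_n$.

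The proof also allows $H$ to depend symmetrically on $X_1,\dots,X_{n+1}$. For example, let $H(x,z)$ be the number of sample points common to the $k$-nearest-neighbor balls of $x$ and $z$. This is an inner product, so (4) gives a nearest neighbor interval with coverage at least $1-2\alpha$ in an arbitrary separable metric space.

## 3 The worst case for nearest neighbor and kernel weights

We return to i.i.d. data with features in $\mathbb R^d$. Let $w$ be a bounded, nonincreasing, right continuous probability density on $[0,\infty)$, and let $v_d$ be the volume of the unit ball. Then

$$K(u):=w(\|u\|^d)/v_d$$

is a probability density on $\mathbb R^d$. We assume that $\int\|u\|K(u)\,du<\infty$, and write $K_r(u)=r^{-d}K(u/r)$.

The *nearest neighbor weights* give the $i$-th nearest neighbor of $x$ the weight

$$\int_{(i-1)/k_n}^{i/k_n}w(s)\,ds.\tag{5}$$

For $w=\mathbb I_{[0,1)}$, the window kernel, these are the weights of [9]. In (2) and (3) we take $H(x,z)=K_{r_n}(x-z)$ with a bandwidth $r_n$. For (5) we put $r_n:=(k_n/(nv_d))^{1/d}$. In the rest of the paper the weights are any one of (2), (3) and (5), and

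$$r_n\to0,\qquad nr_n^d/\ln n\to\infty.$$

Introduce

$$\hat K(\xi):=\int K(u)\cos\langle\xi,u\rangle\,du,\qquad\theta:=-\inf_\xi\hat K(\xi)\ \ge0.$$

By Bochner's theorem, $\theta=0$ means that $K(x-z)$ is positive definite. A property holds for a *typical* continuous function if it holds outside a set of first category in $C([0,1]^d)$.

**Theorem 2.**

*(i) Assume that $\mu$ has a density. Then, for any $Q$ and any Borel set $B$ with $\mu(B)>0$,*

$$\limsup_{n\to\infty}\mathbb P\{Y_{n+1}\notin C_n(X_{n+1})\mid\mathcal D_n,\,X_{n+1}\in B\}\le\frac{2\alpha+2\theta}{1+\theta}$$

*a.s. The same bound holds for*

$$\limsup_{n\to\infty}\ \sup_Q\ \mathbb P\{Y_{n+1}\notin C_n(X_{n+1})\mid X_{n+1}\in B\}.$$

*(ii) Let $X$ be uniform on $[0,1]^d$ and $Y=m(X)$, with a typical continuous function $m$. Then $\limsup_nL_n\ge2\alpha$ a.s. If $d\ge2$, then*

$$\limsup_{n\to\infty}L_n\ge2\alpha+\frac{\alpha(1-2\alpha)^2}{16}\,\theta$$

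*a.s. The same lower bounds hold for $\limsup_n\mathbb EL_n$.*

Let $M(K,\alpha)$ be the smallest constant such that $\limsup_nL_n\le M(K,\alpha)$ a.s. whenever $\mu$ has a density. For every $d\ge2$ and every kernel, the theorem gives

$$\frac{\alpha(1-2\alpha)^2}{16}\,\theta\ \le\ M(K,\alpha)-2\alpha\ \le\ 2\theta.\tag{6}$$

Theorems 1 and 2 together imply the following characterization.

**Corollary 1.** *For $d\ge2$ and any fixed $0<\alpha<1/2$, the following are equivalent:*

*(a) $K$ is positive definite;*

*(b) $M(K,\alpha)=2\alpha$;*

*(c) with the weights (3), $\mathbb P\{Y_{n+1}\notin C_n(X_{n+1})\}\le2\alpha$ for every $n$, every bandwidth and every distribution of $(X,Y)$.*

*For no kernel can $2\alpha$ be replaced by a smaller number.*

Up to normalization, the kernels $e^{-\|u\|^2}$, $e^{-\|u\|}$ and $(1-\|u\|)_+^{(d+1)/2}$ are positive definite (for the last one see Askey [2]). Hence nearest neighbor weights decaying like $\exp(-(i/k)^{2/d})$ or $(1-(i/k)^{1/d})_+^{(d+1)/2}$ are optimal. The condition $\hat K\ge0$ also occurs in Cline's characterization of admissible kernels for density estimation [5].

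The window and Epanechnikov kernels are not optimal for any $d\ge2$, because their Fourier transforms change sign. For the window kernel,

$$\hat K(\xi)=\Gamma(\nu+1)(2/\|\xi\|)^\nu J_\nu(\|\xi\|),\qquad\nu=d/2.$$

The Bessel function $J_\nu$ is positive on $(0,\nu]$, and $|J_\nu|\le1$. Therefore $\theta=O(\sqrt d\,(2/e)^{d/2})$. By (6), at a fixed level the worst-case miscoverage of the ordinary $k$-nearest-neighbor interval $C_n$ tends to $2\alpha$ exponentially fast in $d$.

## 4 Limit distributions of the local rank

Let $\pi_n$ be the conditional distribution of $R_n(Y_{n+1}\mid X_{n+1})$ given $\mathcal D_n$. It describes the coverage at all levels at once, and ideally it is uniform.

Let $\mathcal U$ be the set of distributions $\pi$ on $[0,1]$ that are dominated by the uniform distribution in convex order. Equivalently,

$$\int t\,\pi(dt)=\frac12\qquad\text{and}\qquad\int(a-t)^+\pi(dt)\le\frac{a^2}2,\quad0\le a\le1.\tag{7}$$

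The same class describes posterior predictive p-values, see Meng [16] and Rubin-Delanchy and Lawson [18].

**Theorem 3.** *Let $d\ge1$.*

*(i) If $K$ is positive definite and $\mu$ has a density, then a.s. every weak limit point of $(\pi_n)$ belongs to $\mathcal U$.*

*(ii) Let $K$ be arbitrary, $X$ uniform on $[0,1]^d$ and $Y=m(X)$, with a typical continuous function $m$. Then a.s. every element of $\mathcal U$ is a limit point of $(\pi_n)$. If $K$ is not positive definite, then a.s. there is also a limit point outside $\mathcal U$.*

So, in every dimension, the set of possible limit distributions equals $\mathcal U$ if and only if $K$ is positive definite.

## 5 Estimate the shortest interval

Let $\Delta^*(x)$ be the minimal length of an interval of $Q_x$-probability at least $1-\alpha$. Suppose that $p$ is optimized separately at each $x$, as in [9]. The resulting interval contains the central interval of nominal level $1-2\alpha$, so for a positive definite kernel Theorem 2 bounds its asymptotic miscoverage by $4\alpha$. We do not determine whether this is sharp. The bound $2\alpha$ can be kept by choosing $p$ on a coarser scale.

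Let $\mathcal P_n$ be the partition of $\mathbb R^d$ into dyadic cubes of side $\ell_n$, where $\ell_n\to0$ and $\ell_n/r_n\to\infty$. In each cell, form the intervals $C_{n,p}$ with equal weights on the sample points of the cell. Let $p_n(x)$ be the smallest $p\in\{0,\alpha/n,\dots,\alpha\}$ that minimizes their length in the cell of $x$. With the weights of Section 3, put

$$\tilde C_n(x):=C_{n,p_n(x)}(x).$$

**Theorem 4.** *Assume that $K$ is positive definite and $\mu$ has a density. Then Theorem 2 (i) holds for $\tilde C_n$, with the bound $2\alpha$. If, in addition, the distribution function of $Q_x$ is continuous and strictly increasing on $\mathbb R$ for $\mu$-almost all $x$, then*

$$Q_x(\tilde C_n(x))\to1-\alpha\qquad\text{and}\qquad|\tilde C_n(x)|\to\Delta^*(x)$$

*a.s. for $\mu$-almost all $x$.*

## 6 Proofs

Throughout, $\sigma(v):=(1+\mathrm{sign}\,v)/2$, so that $\sigma(v)+\sigma(-v)=1$.

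*Proof of Theorem 1.* Let $R_i$ be the local rank of $Y_i$ at $X_i$, computed from the other $n$ pairs. The variables $R_1,\dots,R_{n+1}$ are exchangeable.

Suppose that $S$ is a symmetric positive semidefinite matrix of order $n+1$, with nonnegative entries and row sums $s_i\le1$, such that

$$R_i\ge\sum_jS_{ij}\sigma(Y_i-Y_j),\qquad1-R_i\ge\sum_jS_{ij}\sigma(Y_j-Y_i).\tag{8}$$

Put $A=\{i:R_i<p\}$ and $\beta=|A|/(n+1)$. The quadratic form of $S$ is nonnegative at the vector $\mathbb I_A-\beta$. Hence

$$2p|A|\ge2\sum_{i\in A}R_i\ge\sum_{i,j\in A}S_{ij}\ge2\beta\sum_{i\in A}s_i-\beta^2(n+1)=\beta|A|-2\beta\sum_{i\in A}(1-s_i).$$

Thus $|A|\le2p(n+1)+2\sum_{i\in A}(1-s_i)$. The same argument applies to the set $\{i:1-R_i<\alpha-p\}$, which is disjoint from $A$. Add the two bounds and take expectations. By (1),

$$\mathbb P\{Y_{n+1}\notin C_{n,p}(X_{n+1})\}\le2\alpha+\frac2{n+1}\,\mathbb E\sum_{i=1}^{n+1}(1-s_i).\tag{9}$$

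Now choose

$$S_{ij}=H(X_i,X_j)\min\{1/N_i,1/N_j\}=\int_0^\infty\mathbb I_{t<1/N_i}\,H(X_i,X_j)\,\mathbb I_{t<1/N_j}\,dt.$$

The integral shows that $S$ is positive semidefinite, and its row sums are at most one. For the weights (2),

$$R_i=\sum_jH(X_i,X_j)\sigma(Y_i-Y_j)/N_i,$$

so (8) holds. The last term of (9) is then $2\mathbb E(1-s_{n+1})=\delta_n$.

For the weights (3), add $1-s_i$ to the $i$-th diagonal entry of $S$. The new matrix is positive semidefinite, has row sums one, and satisfies (8) with equality. This gives (4). □

For the other theorems we need five lemmas. The first three lead to the upper bounds, and the last two to the lower bounds.

Let $f$ be the density of $\mu$. Put $r_n(x)=r_n$ for the weights (2) and (3), and $r_n(x)=f(x)^{-1/d}r_n$ for (5). Fix any version of $Q$, and define

$$\rho_r(y\mid x):=\int K_r(z-x)\int\sigma(y-y')\,Q_z(dy')\,dz$$

and

$$e_n:=\iint\big|R_n(y\mid x)-\rho_{r_n(x)}(y\mid x)\big|\,Q_x(dy)\,\mu(dx).$$

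**Lemma 1.** *We have $e_n\to0$ a.s. and $\sup_Q\mathbb Ee_n\to0$. For the kernel weights, $\delta_n\to0$.*

*Proof.* Fix a Lebesgue point $x$ of $f$ with $f(x)>0$, and write $r=r_n(x)$. For a Borel function $\chi:\mathbb R\to[0,1]$, put $q(z)=\int\chi\,dQ_z$. Write $A_n\approx A_n'$ if, for each $\varepsilon>0$, the probability of $|A_n-A'_n|>\varepsilon$ decays faster than any power of $n$, uniformly in $Q$ and $\chi$. We show that

$$\sum_iW_{n,i}(x)\chi(Y_i)\approx\int K_r(z-x)q(z)\,dz.\tag{10}$$

The claims on $e_n$ follow from (10) with $\chi=1$ and $\chi=\sigma(y-\cdot)$, by the Borel–Cantelli lemma, Fubini's theorem and dominated convergence.

*Weights (2).* For any radial, nonincreasing, integrable $\tilde K\ge0$, one has

$$\int\tilde K_r(z-x)|f(z)-f(x)|\,dz\to0\tag{11}$$

(Stein and Weiss [20], Chapter I, Theorem 1.25). So the mean of $n^{-1}\sum_iK_r(X_i-x)\chi(Y_i)$ is $f(x)$ times the right side of (10), plus $o(1)$. The summands and their second moments are $O(r^{-d})$. By Bernstein's inequality, a deviation of $\varepsilon$ has probability at most $2e^{-cnr^d}$, with $c=c(x,\varepsilon)>0$. The case $\chi=1$ gives $N_{n+1}/n\approx f(x)$, and (10) follows.

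*Weights (3).* Fix $L$, and apply (11) to $\tilde K(u)=\sup_{\|v\|\le L}K(u+v)$. It shows that $K_r*f(z)\to f(x)$ uniformly in $\|z-x\|\le Lr$. Bernstein's inequality, conditionally on $X_i$, and a union bound give

$$\max_{i:\,\|X_i-x\|\le Lr}|N_i/n-f(x)|\approx0.$$

As above, the total weight (2) of the remaining points is $\approx\int_{\|u\|>L}K$. Since $L$ is arbitrary, $\sum_i(W_{n,i}(x)-W^*_{n,i}(x))\approx0$. This proves (10) for (3), and also $\delta_n\to0$.

*Weights (5).* Write $k=k_n$. Let $\chi_{(i)}$ be the value of $\chi$ at the response of the $i$-th neighbor, and $0$ for $i>n$. Let $B_s$ be the ball of radius $s^{1/d}r$ around $x$, and let $N(s)$ be the number of sample points in it. Put

$$Z(s)=\int_0^s\chi_{(\lceil kt\rceil)}\,dt,\qquad\bar Z(s)=\frac1{v_dr^d}\int_{B_s}q(z)\,dz.$$

Both functions are 1-Lipschitz and vanish at $0$. For fixed $s$, the Lebesgue point property and Bernstein's inequality give $N(s)/k\approx s$ and

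$$Z(N(s)/k)=\frac1k\sum_i\chi(Y_i)\mathbb I_{X_i\in B_s}\approx\bar Z(s).$$

Hence $Z(s)\approx\bar Z(s)$. A finite grid then gives $\sup_{s\le L}|Z(s)-\bar Z(s)|\approx0$ for each $L$.

Write $w(t)=\nu((t,\infty))$, where $\nu$ is a finite measure with $\int s\,\nu(ds)=1$. The two sides of (10) are $\int Z\,d\nu$ and $\int\bar Z\,d\nu$. The range $s>L$ contributes at most $\int_{s>L}s\,\nu(ds)$ to each, which proves (10). □

Put

$$G(a):=\frac{(2a+\theta)^2}{8(1+\theta)},\qquad\tau(T):=T^{-d}\int_{[0,T]^d}\int K(u)\,\mathbb I_{x+u\notin[0,T]^d}\,du\,dx.$$

Then $\tau(T)\to0$ as $T\to\infty$. In the next lemma, $-\theta$ plays the role of the least eigenvalue in Hoffman's ratio bound (see [10]).

**Lemma 2.** *For any $Q$, any cube $I$ of side $\ell$, any $r>0$ and any $a\ge0$,*

$$\ell^{-d}\int_I\int(a-\rho_r(y\mid x))^+Q_x(dy)\,dx\le G(a)+\tau(\ell/r).$$

*The same holds with $1-\rho_r$ in place of $\rho_r$.*

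*Proof.* Put $A=\{(x,y):x\in I,\ \rho_r(y\mid x)<a\}$ and $g(x)=Q_x\{y:(x,y)\in A\}$. Let $\beta=\ell^{-d}\int g$ and $\tau=\tau(\ell/r)$. In the integral defining $\rho_r$, keep only the pairs $(z,y')\in A$. By symmetry,

$$2\iint_A\rho_r(y\mid x)\,Q_x(dy)\,dx\ge\langle g,K_r*g\rangle.$$

Put $g_0=g-\beta\mathbb I_I$. Plancherel's theorem and $0\le g\le\mathbb I_I$ give

$$\langle g_0,K_r*g_0\rangle\ge-\theta\|g_0\|_2^2\ge-\theta\beta(1-\beta)\ell^d.$$

Furthermore, $\langle g,K_r*\mathbb I_I\rangle\ge(\beta-\tau)\ell^d$ and $\langle\mathbb I_I,K_r*\mathbb I_I\rangle\le\ell^d$. Expanding the quadratic form, we get

$$\ell^{-d}\langle g,K_r*g\rangle\ge\beta^2-2\beta\tau-\theta\beta(1-\beta).$$

So the left side in the lemma is at most

$$(a+\theta/2)\beta-(1+\theta)\beta^2/2+\beta\tau\le G(a)+\tau.$$

For the second claim, replace $Y$ by $-Y$. □

By a *test function of cost $\kappa$* we mean a function

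$$\Lambda(t)=u\,(a-t)^++u'\,(a'-1+t)^+,\qquad0\le t\le1,$$

with nonnegative parameters satisfying $uG(a)+u'G(a')\le\kappa$.

**Lemma 3.** *Let $\Lambda_{n,x}$ be test functions of cost $\kappa$, with parameters bounded by a constant. They may depend on the data, but on $x$ only through its cell in $\mathcal P_n$. Then, for any Borel set $B$,*

$$\int_B\int\Lambda_{n,x}(R_n(y\mid x))\,Q_x(dy)\,\mu(dx)\le\kappa\mu(B)+Ce_n+o(1),$$

*where the constant $C$ and the term $o(1)$ are nonrandom and do not depend on $Q$.*

*Proof.* Let $C$ bound the test functions and $u+u'$, and hence also their Lipschitz constants. Replacing $R_n$ by $\rho_{r_n(x)}$ costs at most $Ce_n$.

Choose nonnegative step functions $f_j$, each built on finitely many disjoint dyadic cubes, that converge to $f\mathbb I_B$ in $L_1$ and almost everywhere. Put $\lambda(x)=r_n(x)/r_n$. Define $\lambda_j$ from $f_j$ as $\lambda$ is defined from $f$, with $\lambda_j=1$ where $f_j=0$. We have

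$$|\rho_{\lambda r}-\rho_{\lambda'r}|\le\|K_\lambda-K_{\lambda'}\|_1.$$

So replacing first $\lambda$ by $\lambda_j$, and then $f\mathbb I_B$ by $f_j$, costs at most

$$C\int_B\|K_{\lambda(x)}-K_{\lambda_j(x)}\|_1\,\mu(dx)+C\|f\mathbb I_B-f_j\|_1.$$

This does not depend on $n$ or $Q$, and it tends to zero as $j\to\infty$.

For fixed $j$ and large $n$, the functions $f_j$, $\lambda_j$ and $x\mapsto\Lambda_{n,x}$ are constant on each cell of $\mathcal P_n$. Apply Lemma 2 in each cell. Since $\lambda_j$ takes finitely many values and $\ell_n/r_n\to\infty$, the remaining integral is at most $(\kappa+o(1))\int f_j$. Let $n\to\infty$ and then $j\to\infty$. □

A *pattern* is a Borel function $\Phi:\mathbb R^d\times[0,1]\to\mathbb R$ whose level sets have measure zero, and whose rank

$$\rho_\Phi(x,t):=\int K(u)\int_0^1\sigma\big(\Phi(x,t)-\Phi(x+u,t')\big)\,dt'\,du\tag{12}$$

has a period $T_0$ in each coordinate of $x$. The *law* of the pattern is the distribution of $\rho_\Phi$ under the uniform distribution on $[0,T_0]^d\times[0,1]$. Let $\mathcal L$ be the weak closure of the set of these laws.

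**Lemma 4.** *Let $X$ be uniform on $I=[0,1]^d$ and $Y=m(X)$. For a typical continuous $m$, the variable $Y$ has no atoms, and for every $\pi\in\mathcal L$ there is a nonrandom subsequence along which $\pi_n\to\pi$ a.s. The exceptional null set does not depend on $\pi$.*

*Proof.* For each $j$, the set of functions $m$ for which the largest atom of $m(X)$ is less than $1/j$ is open. It is dense, since it contains the nonconstant polynomials. This proves the first claim.

For $\eta>0$, put $\sigma^-_\eta(v)=\min\{1,v^+/\eta\}$ and $\sigma^+_\eta(v)=\sigma^-_\eta(v+\eta)$. These functions are Lipschitz, and $\sigma_\eta^-\le\sigma\le\sigma_\eta^+$. Ranks computed with them in place of $\sigma$ will be called *soft ranks*. In particular, let

$$\rho^\pm_{n,\eta}(x):=\int_IK_{r_n}(z-x)\,\sigma^\pm_\eta(m(x)-m(z))\,dz.$$

Let $O(\pi,j)$ be the set of $m$ such that, for some $n\ge j$ and some $\eta>0$, the laws of both $\rho^\pm_{n,\eta}(X)$ have Lévy distance less than $1/j$ from $\pi$. This set is open. We show that it is dense when $\pi\in\mathcal L$.

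Start with a pattern $\Phi$ whose law is close to $\pi$. Each of the following steps changes the laws of the ranks by an arbitrarily small amount.

1. Restrict $\Phi$ to $[0,T)^d\times[0,1]$, with a large multiple $T$ of $T_0$, and extend it periodically. The rank changes by at most $\tau(T)$ in mean.

2. Pass to the two soft ranks with a small $\eta$. They tend to the rank as $\eta\to0$, because the level sets have measure zero. Fix this $\eta$.

3. By Lusin's theorem, make $\Phi$ continuous on the torus $(\mathbb R/T\mathbb Z)^d\times\mathbb R/\mathbb Z$ by changing it on a set of small normalized measure. The soft ranks change in mean by at most twice this measure.

4. Put $\phi(x)=\Phi(x,lx_1/T)$ with a large integer $l$. By the Riemann–Lebesgue lemma, as $l\to\infty$,
$$\int K(z-x)\sigma_\eta^\pm(y-\phi(z))\,dz\to\int K(z-x)\int_0^1\sigma_\eta^\pm(y-\Phi(z,t))\,dt\,dz.$$
The convergence is locally uniform in $(x,y)$, by equicontinuity. If $\xi$ is uniform on $(\mathbb R/T\mathbb Z)^d$, then $(\xi,l\xi_1/T)$ tends in law to the uniform distribution on the product torus. So the laws of the soft ranks of $\phi$ at $\xi$ tend to those of $\Phi$. Fix $l$.

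5. Given a Lipschitz function $m_0$ and $\gamma>0$, put $m(x)=m_0(x)+\gamma\phi(x/r_n)$. Then $\rho^\pm_{n,\gamma\eta}(x)$ differs from the corresponding soft rank of $\phi$ at $x/r_n$ by at most
$$O(r_n)+\int K(u)\,\mathbb I_{x+r_nu\notin I}\,du.$$
The mean of this bound tends to zero. Moreover, $X/r_n$ modulo $T$ tends in law to $\xi$.

Hence $m\in O(\pi,j)$ for large $n$. Since $\|m-m_0\|_\infty\le\gamma\|\phi\|_\infty$ and $\gamma$ is arbitrary, $O(\pi,j)$ is dense.

A typical $m$ lies in $O(\pi,j)$ for all $j$ and all $\pi$ in a countable dense subset of $\mathcal L$. Up to a boundary term of mean $\tau(1/r_n)$, the variable $\rho_{r_n}(Y\mid X)$ lies between $\rho^-_{n,\eta}(X)$ and $\rho^+_{n,\eta}(X)$. So every $\pi\in\mathcal L$ is a limit point of its laws. Here $r_n(x)=r_n$ on $I$, and Lemma 1 completes the proof. □

The last lemma produces patterns with prescribed ranks. It extends the fact that paired comparison models approximate all mean score sequences of tournaments (Joe [13], Aldous and Kolesnik [1]).

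**Lemma 5.** *Let $(S,S',V)$ have the same distribution as $(S',S,-V)$, where $V$ is real and integrable. Assume that, given $(S,S')$, the distribution of $V$ is continuous with mean zero. Let $\psi$ be a bounded function with $\mathbb E\psi(S)=0$ and*

$$\mathbb E\{\psi(S)\mathbb I_{S\in A}\}\le\mathbb P\{S\in A,\ S'\notin A\}\tag{13}$$

*for all measurable $A$. Then for every $\eta>0$ there is a measurable function $\varphi$ such that*

$$\big|\mathbb E\{\mathrm{sign}(\varphi(S)-\varphi(S')+V)\mid S\}-\psi(S)\big|\le\eta\qquad\text{a.s.}$$

*Proof.* On the $L_1$ space of the distribution of $S$, consider the continuous functional

$$J(\varphi)=\tfrac12\mathbb E|\varphi(S)-\varphi(S')+V|-\mathbb E\{\psi(S)\varphi(S)\}.$$

Integrate (13) over the sets $A=\{\varphi>t\}$, $t\in\mathbb R$. Because $\mathbb E\psi(S)=0$, this gives

$$\mathbb E\{\psi(S)\varphi(S)\}\le\mathbb E(\varphi(S)-\varphi(S'))^+=\tfrac12\mathbb E|\varphi(S)-\varphi(S')|.$$

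So $J\ge0$, by the conditional Jensen inequality.

Ekeland's variational principle [7] applies to any continuous functional on a Banach space that is bounded below. It yields a $\varphi$ such that

$$J(\varphi+t\chi)\ge J(\varphi)-\eta|t|\,\|\chi\|_1\qquad\text{for all }t\in\mathbb R\text{ and }\chi\in L_1.$$

The variable $Z=\varphi(S)-\varphi(S')+V$ is a.s. nonzero. By dominated convergence and symmetry, the derivative of $J(\varphi+t\chi)$ at $t=0$ is

$$\tfrac12\mathbb E\{\mathrm{sign}(Z)(\chi(S)-\chi(S'))\}-\mathbb E\{\psi(S)\chi(S)\}=\mathbb E\{(\mathrm{sign}(Z)-\psi(S))\chi(S)\}.$$

Its absolute value is at most $\eta\|\chi\|_1$ for every $\chi$, which is the assertion. □

*Proof of Theorem 2.*

Proof of (i): Take the test function with $a=a'=\alpha+\theta/2$ and $u=u'=2/(\alpha+\theta)$. It is at least one outside $[\alpha/2,1-\alpha/2]$, and its cost is $2(\alpha+\theta)/(1+\theta)$. Now (1) and Lemmas 1 and 3 give both claims.

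Proof of (ii): For a typical $m$ there are a.s. no ties, so (1) is an equivalence. Put $E=[0,\alpha/2)\cup(1-\alpha/2,1]$. Lemma 4, the portmanteau theorem and Fatou's lemma show that, for each $\pi\in\mathcal L$,

$$\limsup_nL_n\ge\pi(E)\quad\text{a.s.},\qquad\limsup_n\mathbb EL_n\ge\pi(E).\tag{14}$$

We use patterns with three layers,

$$\Phi(x,t)=\begin{cases}-3+\tanh\Psi(x)&\text{if }t<bg(x_1),\\ \phantom{-}3-\tanh\Psi(x)&\text{if }t>1-bg(x_1),\\ \phantom{-}\tanh\Psi(x)&\text{otherwise,}\end{cases}\tag{15}$$

where $g\ge0$ is periodic with mean one and $2bg\le1$. Each outer layer has mass $b$.

First take $g=1$, $\Psi(x)=x_1$ and $b<\alpha$. The ranks in the outer layers are $b/2$ and $1-b/2$, so $\pi(E)\ge2b$. Letting $b\uparrow\alpha$ gives the bound $2\alpha$.

Now let $d\ge2$ and $\theta>0$. We let the density of the outer layers oscillate at a frequency where $\hat K$ is negative. This makes their ranks more extreme on average. We then use Lemma 5 to make the ranks nearly constant within each outer layer.

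Write $\zeta(v)=\hat K(v,0,\dots,0)$. Since $\hat K$ is radial and continuous and vanishes at infinity, $\zeta(\omega)=-\theta$ for some $\omega>0$. The first marginal of $K$ is symmetric and unimodal, so it is a mixture of centered uniform densities. Hence $\zeta(v)$ is a mixture of the functions $\sin(av)/(av)$, $a>0$. The function $1-\sin v/v$ increases from $0$ to $1$ up to the first positive zero of the sine, and afterwards it stays in $[2/3,4/3]$. So its value at any point is at least half of its value at any smaller positive point. It follows that

$$\theta\le\tfrac13\qquad\text{and}\qquad1-\zeta(j\omega)\ge\tfrac12(1-\zeta(\omega))\ge\tfrac12\quad\text{for all integers }j\ne0.\tag{16}$$

Let $\mathbb T$ be the real line modulo the period of $\cos\omega s$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T$. Put $\varepsilon=(1-2\alpha)/4$ and

$$g(s)=1+\varepsilon\cos\omega s,\qquad\bar g(s)=\int K(u)g(s+u_1)\,du=1-\varepsilon\theta\cos\omega s,$$

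$$c=\langle g\bar g\rangle=1-\varepsilon^2\theta/2.$$

Let $(S,U)\in\mathbb T\times\mathbb R^d$ have the density $g(s)g(s+u_1)K(u)/c$, where $\mathbb T$ carries the normalized Lebesgue measure. Put

$$S'=S+U_1,\qquad V=-U_2,\qquad\psi=c/\bar g-1.$$

We check the assumptions of Lemma 5. The map $(s,u)\mapsto(s+u_1,-u)$ preserves the distribution of $(S,U)$, which gives the required symmetry. Given $(S,U_1)$, the variable $V$ has a symmetric density. The density of $S$ is $g\bar g/c$, so $\mathbb E\psi(S)=\langle g(c-\bar g)\rangle/c=0$.

For (13), let $A\subset\mathbb T$ and $\beta=\langle\mathbb I_A\rangle$. From $\varepsilon\le1/4$ and (16),

$$|g(c-\bar g)|\le\varepsilon\theta(1+\varepsilon)(1+\varepsilon/2)\le\tfrac18.$$

Therefore

$$c\,\mathbb E\{\psi(S)\mathbb I_{S\in A}\}=\langle g(c-\bar g)(\mathbb I_A-\beta)\rangle\le\tfrac14\beta(1-\beta).$$

Let $a_j$ be the Fourier coefficients of $\mathbb I_A$. By $g\ge3/4$, Parseval's identity and (16),

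$$c\,\mathbb P\{S\in A,\ S'\notin A\}\ge\tfrac9{16}\sum_{j\ne0}|a_j|^2(1-\zeta(j\omega))\ge\tfrac9{32}\beta(1-\beta).$$

Thus (13) holds. Take $\varphi$ from Lemma 5, and put

$$D(s)=\int K(u)g(s+u_1)\,\mathbb I_{u_2+\varphi(s+u_1)<\varphi(s)}\,du.$$

The conditional expectation in that lemma equals $2D(S)/\bar g(S)-1$. Hence $|D-c/2|\le\eta\bar g/2\le\eta$ almost everywhere.

In (15), take this $g$, the function $\Psi(x)=x_2+\varphi(x_1)$, and any $0<b<\alpha/c$. This is allowed, because

$$2bg\le(1-4\varepsilon)(1+\varepsilon)/c<1.$$

The function $\Phi$ is strictly monotone in $x_2$. Its rank depends on $x$ only through $x_1$, periodically. So $\Phi$ is a pattern.

The ranks in the outer layers are $bD(x_1)$ and $1-bD(x_1)$. For small $\eta$ they belong to $E$ almost everywhere, so $\pi(E)\ge2b$. Let $b\uparrow\alpha/c$ in (14), and notice that

$$\frac{2\alpha}c\ge2\alpha+\alpha\varepsilon^2\theta=2\alpha+\frac{\alpha(1-2\alpha)^2}{16}\,\theta.\qquad\square$$

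*Proof of Theorem 3.*

Proof of (i): Here $G(a)=a^2/2$. Apply Lemmas 1 and 3 to the test functions $(a-t)^+$ and $(a-1+t)^+$ with rational $a\in[0,1]$. A.s., every limit point of $(\pi_n)$ gives each of them an integral of at most $a^2/2$. The case $a=1$ shows that the mean is $1/2$, and (7) follows by continuity in $a$.

Proof of (ii): By Lemma 4, it suffices to prove the corresponding statements for $\mathcal L$. Let $\pi\in\mathcal U$ have the quantile function $q$. Let $S,S',V$ be independent, where $S$ and $S'$ are uniform on $[0,1]$ and the density of $V$ is the first marginal of $K$. Put $\psi=2q-1$, which has mean zero. If $A\subset[0,1]$ has measure $\beta$, then (7) gives

$$\int_Aq\le\beta(1-\beta)+\int_0^1(q-1+\beta)^+\le\beta(1-\beta)+\beta^2/2.$$

So $\int_A\psi\le\beta(1-\beta)$, which is (13). With $\varphi$ from Lemma 5, the pattern $\Phi(x,t)=x_1+\varphi(t)$ satisfies $|\rho_\Phi(x,t)-q(t)|\le\eta/2$ almost everywhere. Therefore $\pi\in\mathcal L$.

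If $\theta>0$, take the pattern (15) with $\Psi(x)=x_1$ and $b=1/4$, and with $g$ and $c<1$ as in the previous proof. This is possible for $d=1$ too. By the symmetry $(s,u)\mapsto(s+u_1,-u)$, the integral of the rank over the bottom layer is

$$b^2\Big\langle g(s)\int_{u_1<0}K(u)g(s+u_1)\,du\Big\rangle=\frac{b^2c}2.$$

Hence the law $\pi$ of this pattern satisfies

$$\int(b-t)^+\pi(dt)\ge b^2-b^2c/2>b^2/2,$$

and so $\pi\notin\mathcal U$. □

*Proof of Theorem 4.* Fix $\varepsilon>0$. With $p=p_n(x)$, take the test function with

$$a=2(p+\varepsilon),\qquad a'=2(\alpha-p+\varepsilon),\qquad u=2/a,\qquad u'=2/a'.$$

It is at least one outside $[p,p+1-\alpha]$, and its cost is $a+a'=2\alpha+4\varepsilon$. The first claim follows from (1) and Lemmas 1 and 3, by letting $\varepsilon\to0$.

Let $F(\cdot\mid x)$ be the distribution function of $Q_x$. By (10) and Lebesgue's differentiation theorem, $R_n(y+\mid x)\to F(y\mid x)$ for all rational $y$, a.s. for $\mu$-almost all $x$. The same holds for the empirical distribution function of the cell of $x$, by the differentiation theorem and Bernstein's inequality, since $n\ell_n^d/\ln n\to\infty$. As $F(\cdot\mid x)$ is continuous, both convergences are uniform in $y$. Therefore $Q_x(C_{n,p}(x))\to1-\alpha$ uniformly in $p$.

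Because $F(\cdot\mid x)$ is strictly increasing, both estimated quantile functions converge locally uniformly on $(0,1)$. So the lengths of both families of intervals tend to

$$F^{-1}(p+1-\alpha\mid x)-F^{-1}(p\mid x),$$

locally uniformly in $p\in(0,\alpha)$. The minimum of this continuous function is $\Delta^*(x)$. The quantiles of $F(\cdot\mid x)$ tend to $-\infty$ and $+\infty$ at the ends of $(0,1)$, and the estimated endpoints are monotone in $p$. Hence the estimated lengths eventually exceed $\Delta^*(x)+1$ in fixed neighborhoods of $p=0$ and $p=\alpha$. Thus $p_n(x)$ eventually stays in a compact subset of $(0,\alpha)$, and $|\tilde C_n(x)|\to\Delta^*(x)$. □
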